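\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{\bf Anticipating Solutions of Causal Feedback Loops:\\ A Sharp Limit of the Separation Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
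\maketitle

\noindent{\bf Abstract.}
Sun and Xiong solve the partially observed linear-quadratic problem over controls that are adapted both to their own observation and to the driving noise. We determine how far the second requirement can be dropped. The state, input and output matrices are constant, the observation noise is nondegenerate, and the control reaches the observation after $\nu$ integrations. Consider causal feedback laws whose modulus of continuity in the observed path is at most a multiple of a concave function $\rho$. If $\int_0^1(\lambda^{\nu-1}\rho(\lambda))^{-1/\nu}d\lambda$ diverges, then every closed-loop solution is adapted to the noise and the value is the classical one. If the integral converges, then closed-loop solutions are dense among all square-integrable controls, and the value is that of a controller who knows the whole noise path. If anticipation is limited to a time $\delta>0$, the value in this case tends to the full information value as $\delta\downarrow0$. The same values result when the closed loop must have a pathwise unique strong solution. Requiring white innovations gives another value, which we compute.

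\medskip
\noindent{\bf Key words.} linear-quadratic control, partial observation, separation principle, anticipation, Osgood condition, path-by-path uniqueness.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49N30, 60H10, 93E11, 93E20.

\section{Introduction}\label{sec:intro}

Fix a horizon $T>0$ and a complete probability space carrying independent standard Brownian motions $W$ and $W'$, of dimensions $d$ and $d'$. Write $\bW$ for the column vector formed by $W$ and $W'$, and $\{\sF_t\}$ for its augmented filtration. For a given $x\in\R^n$, the state and the observation satisfy
\begin{equation}\label{system}
\left\{\begin{aligned}
dX(t)&=[AX(t)+Bu(t)+a(t)]dt+C(t)dW(t)+D(t)dW'(t), & X(0)&=x,\\
dY(t)&=[HX(t)+h(t)]dt+K(t)dW(t), & Y(0)&=0,
\end{aligned}\right.
\end{equation}
and the cost of an $\R^m$-valued control $u$ is
\begin{align*}
J(u)=\E\Big\{&\lan GX(T),X(T)\ran+2\lan g,X(T)\ran\\
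&+\int_0^T\big[\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran+2\lan q,X\ran+2\lan r,u\ran\big]dt\Big\}.
\end{align*}
Because the noise is additive, \eqref{system} makes sense whether or not $u$ is adapted. If $(X^0,Y^0)$ is the solution for $u=0$, then
\[
X^u=X^0+z^u,\qquad Y^u=Y^0+\Gamma u,
\]
where
\[
z^u(t)=\int_0^te^{(t-s)A}Bu(s)ds,\qquad \Gamma u(t)=\int_0^tHz^u(s)ds .
\]

For $0\le\delta\le T$, let $\cU_\delta$ be the space of controls with $\|u\|^2=\E\int_0^T|u|^2dt<\infty$ that are progressively measurable for $\{\sF_{(t+\delta)\wedge T}\}$. The controls in $\cU_0$ are adapted to the noise, while those in $\cU_T$ may depend on its whole path. Let $\sY^u=\{\sY^u_t\}$ be the filtration of $Y^u$, completed and made right-continuous. We call $u$ \emph{observation-adapted} if it is progressively measurable for $\sY^u$.

Sun and Xiong \cite{SX} minimize $J$ over the observation-adapted controls in $\cU_0$. They find that the usual linear function of the Kalman--Bucy estimate is optimal, without the customary extra requirement that $u$ be adapted to $\sY^0$ (see \cite{Ben}). One requirement that does not refer to the observation remains, namely $u\in\cU_0$. It is part of their definition, although their displayed formula for the admissible set omits it. It may look redundant, since the plant is causal and the controller sees only the past of $Y$. We ask when it really is redundant.

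A \emph{modulus} is a continuous, concave, nondecreasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho(\lambda)>0$ for $\lambda>0$. Put $\|y\|_t=\sup_{s\le t}|y(s)|$. A \emph{$\rho$-law} is a Borel map $\gamma:[0,T]\times C([0,T];\R^d)\to\R^m$ such that $\gamma(\cdot,0)$ is bounded and, for some constant $L$,
\begin{equation}\label{law}
|\gamma(t,y)-\gamma(t,y')|\le L\rho(\|y-y'\|_t)\quad\text{for all }t,y,y'.
\end{equation}
Such a law is causal. It is \emph{Lipschitz} if one can take $\rho(\lambda)=\lambda$. A \emph{solution} of $\gamma$ is a control $u\in\cU_T$ with
\begin{equation}\label{loop}
u(t)=\gamma(t,Y^u)\quad\text{for a.e. }t,\text{ almost surely}.
\end{equation}
Every solution is observation-adapted.

\medskip
\noindent{\bf Problem (O$_{\rho,\delta}$).} Given a modulus $\rho$ and $0<\delta\le T$, find
\[
V(\rho,\delta)=\inf\{J(u):\ u\in\cU_\delta\text{ is a solution of some $\rho$-law}\}.
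\]

The difficulty is that a causal equation can have solutions that do not depend causally on its input. The classical separation theorems exclude them through the choice of feedback laws. Wonham \cite{Won} uses Lipschitz functions of the state estimate, and Fleming and Rishel \cite{FR} use Lipschitz functionals of the observed path. Lindquist \cite{Lin} works with uniquely solvable loops whose control is adapted to $\sY^0$. Georgiou and Lindquist \cite{GL}, whose work is closest to ours, assume that every noise path produces exactly one solution and that it does so causally. They recall that a loop with direct feedthrough can act as a predictor, and they point out that a unique strong solution does not guarantee their assumption. The recent extension of \cite{SX} to controlled diffusion \cite{SWXX} keeps the controls adapted to the noise. In \cite{AB}, acausality is put into the noise model.

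Nonadapted solutions have also been studied for stochastic differential equations. Davie \cite{Davie} proved that $dY=b(t,Y(t))dt+dW$, with $b$ bounded and Borel, has only one solution for almost every Brownian path. Shaposhnikov and Wresch \cite{SW} constructed singular drifts for which pathwise uniqueness holds but this path-by-path uniqueness fails. To our knowledge, it has not been determined how regular a feedback law must be to exclude anticipation in \eqref{loop}, or what the value becomes otherwise.

We answer both questions under assumptions (A1)--(A3) below, which are those of \cite{SX} with $A,B,H$ constant and $\Gamma\ne0$. An integral test on $\rho$ separates two cases. In the first, $V(\rho,\delta)$ is the value found in \cite{SX}. In the second, it is the minimum of $J$ over all of $\cU_\delta$, as if there were no restriction on the information. For example, let $HB\ne0$ and $\rho(\lambda)=\lambda\log^p(1/\lambda)$ near zero, with $p\ge0$. Then the first case occurs exactly when $p\le2$. We also find the value under two natural substitutes for the requirement $u\in\cU_0$, and we prove a counterpart for Lipschitz laws with a small, possibly anticipating, actuator error. None of this contradicts the theorem of \cite{SX}, which assumes $u\in\cU_0$.

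The construction passes a number along infinitely many short control pulses that accumulate at the left end of a time interval. Several of its ingredients are borrowed. A recursion modulo one indexed by the infinite past, carrying an independent uniform variable, is the idea of Tsirelson \cite{Tsi}; see also Yor \cite{Yor}. Sending information through negligible changes of a control goes back at least to Bismut \cite{Bis}. The integral test is Gripenberg's Osgood-type condition for scalar Volterra equations \cite{Gri}. Linear-quadratic problems in which future disturbances are handed to the controller are classical \cite{Davis,Tom}, and we claim no novelty for their values.

Section \ref{sec:pre} contains the assumptions and a completion of squares for nonadapted controls. The results are stated in Section \ref{sec:main}. Section \ref{sec:loop} studies equation \eqref{loop}, Section \ref{sec:values} proves the results, and Section \ref{sec:end} discusses their scope.

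\section{Preliminaries}\label{sec:pre}

Matrices carry the Frobenius norm. The letter $c$ denotes a positive constant that may change from line to line. We write $\sigma=(C,D)$, and $\cU^\circ$ for the space of $\sY^0$-progressive controls in $\cU_0$. The following assumptions are in force throughout.

\medskip
\noindent{\bf (A1)} The matrices $A,B,H$ are constant, and $HA^jB\ne0$ for some $j\ge0$. The functions $a,C,D,h,K$ are deterministic, measurable and bounded.

\smallskip
\noindent{\bf (A2)} The $d\times d$ matrix $K(t)$ has a bounded inverse.

\smallskip
\noindent{\bf (A3)} The weights $G,g,Q,S,R,q,r$ are deterministic, and the last five are bounded measurable functions of time. The matrices $G,Q,R$ are symmetric, $G\ge0$, $R$ is uniformly positive definite, and $Q-S^\top R^{-1}S\ge0$.

\medskip
If $HA^jB=0$ for all $j$, then $Y^u=Y^0$ and our question does not arise. Put
\[
\nu=2+\min\{j\ge0:HA^jB\ne0\}.
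\]
This is the number of integrations between $u$ and $Y$. By the Cayley--Hamilton theorem, $\nu\le n+1$. The operator $\Gamma$ is convolution with $\int_0^tHe^{sA}B\,ds=O(t^{\nu-1})$, so
\begin{equation}\label{Gamma}
\|\Gamma u\|_t\le c\int_0^t(t-s)^{\nu-1}|u(s)|ds .
\end{equation}

We use two standard results. First (see \cite[Chapter 6]{YZ}), the equations
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+Q-\Theta^\top R\Theta=0, && P(T)=G,\\
&\dot\varphi+(A+B\Theta)^\top\varphi+\Theta^\top r+Pa+q=0, && \varphi(T)=g,
\end{aligned}\right.
\end{equation}
with $\Theta=-R^{-1}(B^\top P+S)$, are uniquely solvable on $[0,T]$. The minimum of $J$ over $\cU_0$ is the \emph{full information value}
\[
V_0=\lan P(0)x,x\ran+2\lan\varphi(0),x\ran+\int_0^T\big[\operatorname{tr}(\sigma^\top P\sigma)+2\lan\varphi,a\ran-|R^{-1/2}(B^\top\varphi+r)|^2\big]dt .
\]

Second, we use the Kalman--Bucy filter of the uncontrolled system (see \cite[Chapter 10]{LS}). Put $\tilde X(t)=X^0(t)-\E[X^0(t)\,|\,\sY^0_t]$, let $\Sigma(t)$ be its covariance, and set
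\[
\Delta=\Sigma(K^{-1}H)^\top,\qquad \mathcal A=A-(\Delta+C)K^{-1}H .
\]
Then $\dot\Sigma=A\Sigma+\Sigma A^\top+\sigma\sigma^\top-(\Delta+C)(\Delta+C)^\top$ with $\Sigma(0)=0$, and
\begin{equation}\label{filter}
d\tilde X=\mathcal A\tilde Xdt-\Delta dW+DdW',\qquad d\beta=K^{-1}H\tilde Xdt+dW,
\end{equation}
where the normalized innovation $\beta$ is a Brownian motion that generates $\sY^0$.

Let $\Phi(s,t)$ and $\Psi(s,t)$ be the transition matrices, from time $t$ to time $s$, of $A+B\Theta$ and $\mathcal A$. Define
\begin{align}
\Pi(t,s)&=R(t)^{-1}B^\top\Phi(s,t)^\top P(s),\nonumber\\
\theta(t)&=\Theta(t)X^0(t)-R(t)^{-1}[B^\top\varphi(t)+r(t)]-\int_t^T\Pi(t,s)\sigma(s)d\bW(s).\label{theta}
\end{align}

\begin{lemma}\label{lem:square}
There is a constant $J_*$ such that, for all $u\in\cU_T$,
\begin{equation}\label{square}
J(u)=J_*+\|R^{1/2}(u-\Theta z^u-\theta)\|^2 .
\end{equation}
If $\{\sG_t\}$ is a filtration contained in $\sF_T$ and satisfying the usual conditions, then the minimum of $J$ over the $\{\sG_t\}$-progressive controls is
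\begin{equation}\label{min}
J_*+\int_0^T\E\big|R(t)^{1/2}\big(\theta(t)-\E[\theta(t)\,|\,\sG_t]\big)\big|^2dt .
\end{equation}
\end{lemma}

\begin{proof}
Write $z=z^u$. Then $J(u)-J(0)=\E[J_2+2J_1]$, where
\begin{align*}
J_2&=\lan Gz(T),z(T)\ran+\int_0^T\big[\lan Qz,z\ran+2\lan Sz,u\ran+\lan Ru,u\ran\big]dt,\\
J_1&=\lan GX^0(T)+g,z(T)\ran+\int_0^T\big[\lan QX^0+q,z\ran+\lan SX^0+r,u\ran\big]dt .
\end{align*}
Differentiating $\lan Pz,z\ran$ along each path gives $J_2=\int_0^T|R^{1/2}(u-\Theta z)|^2dt$. Next put
\[
\psi(t)=P(t)X^0(t)+\varphi(t)+\Phi(0,t)^\top\int_t^T\Phi(s,0)^\top P(s)\sigma(s)d\bW(s).
\]
The $d\bW$ terms of the first and last summands cancel, so $\psi$ has absolutely continuous paths. By \eqref{Ric} and \eqref{theta},
\[
\dot\psi=-A^\top\psi-QX^0-q+\Theta^\top R\theta,\qquad \psi(T)=GX^0(T)+g,\qquad B^\top\psi+SX^0+r=-R\theta .
\]
Differentiating $\lan\psi,z\ran$ along each path gives $J_1=-\int_0^T\lan R\theta,u-\Theta z\ran dt$. This proves \eqref{square} with $J_*=J(0)-\|R^{1/2}\theta\|^2$.

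The map $u\mapsto v=u-\Theta z^u$ has the inverse $u(t)=v(t)+\Theta(t)\int_0^t\Phi(t,s)Bv(s)ds$. Both maps are bounded and preserve progressive measurability for $\{\sG_t\}$. Minimizing over $v$ gives \eqref{min}.
\end{proof}

In particular, $J$ is continuous on $\cU_T$. A \emph{grid} will mean the points $t_i=iT/N$, $0\le i\le N$, with $N$ a power of two. A \emph{step control} is a process $\sum_{i<N}\zeta_i\one_{(t_i,t_{i+1}]}$.

\begin{lemma}\label{lem:step}
Step controls whose coefficients $\zeta_i$ are $\sG_{t_i}$-measurable and take finitely many values are dense among the square-integrable $\{\sG_t\}$-progressive controls. If $\sG_t$ is generated by $\sY^0_t$ and a real random variable $U$, one may instead take $\zeta_i$ to be a bounded Lipschitz function of $(Y^0(t_0),\dots,Y^0(t_i),U)$. Both forms are preserved when the grid is refined.
\end{lemma}

\begin{proof}
The first assertion is the usual approximation by simple processes, and the last is clear. For the second, use martingale convergence to approximate $\zeta_i$ by a function of $U$ and of finitely many values of $Y^0$ at dyadic multiples of $T$ in $[0,t_i]$. Approximate this function in $L^2$ by a bounded Lipschitz one, and refine the grid so that it contains those times.
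\end{proof}

\section{Main results}\label{sec:main}

We first record the values with which $V(\rho,\delta)$ will be compared.

\begin{proposition}\label{prop:values}
Let {\rm(A1)--(A3)} hold. The minima of $J$ over $\cU^\circ$ and over $\cU_\delta$ are, respectively,
\begin{align}
V&=V_0+\int_0^T\operatorname{tr}(\Theta^\top R\Theta\Sigma)dt,\label{V}\\
V_\delta&=V_0-\int_0^T\!\!\int_t^{(t+\delta)\wedge T}|R(t)^{1/2}\Pi(t,s)\sigma(s)|^2ds\,dt .\label{Vdelta}
\end{align}
Moreover, $J_*=V_T$.
\end{proposition}

The minimizer over $\cU^\circ$ is the optimal control of \cite{SX}, so $V$ is the value obtained there. For a modulus $\rho$, set
\[
\cI(\rho)=\int_0^1\frac{d\lambda}{\big(\lambda^{\nu-1}\rho(\lambda)\big)^{1/\nu}} .
\]

\begin{theorem}\label{thm:main}
Let {\rm(A1)--(A3)} hold, let $\rho$ be a modulus, and let $0<\delta\le T$.
\begin{itemize}
\item[\rm(i)] If $\cI(\rho)=\infty$, then a $\rho$-law has at most one solution, any solution lies in $\cU^\circ$, and $V(\rho,\delta)=V$.
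\item[\rm(ii)] If $\cI(\rho)<\infty$, then the controls in $\cU_\delta$ that solve some bounded $\rho$-law are dense in $\cU_\delta$, and $V(\rho,\delta)=V_\delta$.
\end{itemize}
\end{theorem}

If $\rho(\lambda)=\lambda\log^p(1/\lambda)$ near zero, with $p\ge0$, then (i) applies exactly when $p\le\nu$. Every H\"older modulus of exponent less than one falls under (ii).

By (ii), the infimum of $J$ over all observation-adapted controls in $\cU_\delta$ is $V_\delta$ for every $\delta>0$. Its limit as $\delta\downarrow0$ is $V_0$. Thus an arbitrarily short look-ahead removes the whole cost of partial observation, which is the integral in \eqref{V}.

\medskip
One may try to replace the requirement $u\in\cU_0$ by a requirement on the law. Call $\gamma$ \emph{strongly well-posed} if it has a solution in $\cU^\circ$, called its \emph{strong solution}, and if pathwise uniqueness holds. The latter means that, on any filtered probability space for which $\bW$ is a Brownian motion, any two square-integrable progressive processes satisfying \eqref{loop} coincide. Restricting to such laws does not raise the value.

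\begin{theorem}\label{thm:strong}
Let {\rm(A1)--(A3)} hold, let $\cI(\rho)<\infty$, and let $0<\delta\le T$. Given $v^\circ\in\cU^\circ$, $v\in\cU_\delta$ and $\varepsilon>0$, there is a bounded, strongly well-posed $\rho$-law whose strong solution $u^\circ$ satisfies $\|u^\circ-v^\circ\|<\varepsilon$, and which also has a solution $u\in\cU_\delta$ with $\|u-v\|<\varepsilon$.
\end{theorem}

Another substitute is to require that the observed data look as the model predicts. Running the Kalman--Bucy equations with input $u$ and observation $Y^u$ shifts the estimate by $z^u$, so the innovation is $\beta$ for every $u$. If $u$ is observation-adapted, then $Y^0=Y^u-\Gamma u$ is adapted to $\sY^u$, and hence so is $\beta$. We say that such a control has \emph{white innovations} if $\beta$ is a $\sY^u$-Brownian motion. This is the conclusion of \cite[Lemma 4.1]{SX}, now taken as a hypothesis. For $t\le s$, put
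\begin{align*}
\Xi(t,s)=\Big\{\Theta(t)\Sigma(t)\Psi(s,t)^\top-\int_t^s\Pi(t,s')\big[DD^\top-C\Delta^\top\big](s')\Psi(s,s')^\top ds'\Big\}&\big(K(s)^{-1}H\big)^\top\\
&-\Pi(t,s)C(s),
\end{align*}
and define
\[
V_{\rm w}=V_T+\int_0^T\!\!\int_t^T|R(t)^{1/2}\Xi(t,s)|^2ds\,dt .
\]

\begin{theorem}\label{thm:white}
Let {\rm(A1)--(A3)} hold.
\begin{itemize}
\item[\rm(i)] Every observation-adapted $u\in\cU_T$ with white innovations satisfies $J(u)\ge V_{\rm w}$. Moreover,
\begin{equation}\label{gap}
V-V_{\rm w}=\int_0^T\E\big|R(t)^{1/2}\big(\theta(t)-\E[\theta(t)\,|\,\sY^0_T]\big)\big|^2dt .
\end{equation}
\item[\rm(ii)] If $\cI(\rho)<\infty$, then $V_{\rm w}$ is the infimum of $J$ over the solutions of bounded $\rho$-laws that have white innovations.
\item[\rm(iii)] If a solution of a strongly well-posed law has white innovations, then it is the strong solution, and its cost is at least $V$.
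\end{itemize}
\end{theorem}

So the two substitutes together imply $u\in\cU_0$, while in general neither one alone preserves the value $V$.

\begin{example}
Let all dimensions be one, let $B=D=H=K=G=Q=R=1$, and let the other data be zero. Then $\nu=2$, $P=1$, $\Theta=-1$, $\Sigma(t)=\tanh t$, $\Pi(t,s)=e^{t-s}$ and $\Psi(s,t)=\cosh t/\cosh s$. Hence $|\Xi(t,t+s)|\le2(1+s)e^{-s}$, and $\Xi(t,t+s)\to-(1+s)e^{-s}$ as $t\to\infty$. It follows that
\[
\lim_{T\to\infty}\frac1T\,(V,\ V_{\rm w},\ V_0,\ V_T)=\Big(2,\ \frac74,\ 1,\ \frac12\Big).
\]
\end{example}

The effect has a quantitative counterpart for Lipschitz laws, whose loops are uniquely solvable. Let $V_\delta(L,\varepsilon)$ be the infimum of $J(u)$ over those $u\in\cU_\delta$ for which
\begin{equation}\label{error}
|u(t)-\gamma(t,Y^u)|\le\varepsilon\quad\text{for a.e. }t,\text{ almost surely},
\end{equation}
for some Lipschitz law $\gamma$ with constant $L$. The actuator error in \eqref{error} may anticipate the noise by the time $\delta$.

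\begin{theorem}\label{thm:lip}
Let {\rm(A1)--(A3)} hold and fix $0<\delta\le T$. As $L\to\infty$ and $\varepsilon\downarrow0$,
\[
V_\delta(L,\varepsilon)\to
\begin{cases}
V &\text{if }L/\log^\nu(1/\varepsilon)\to0,\\
V_\delta &\text{if }L/\log^\nu(1/\varepsilon)\to\infty .
\end{cases}
\]
\end{theorem}

\section{The closed-loop equation}\label{sec:loop}

We begin with uniqueness.

\begin{lemma}\label{lem:unique}
If $\cI(\rho)=\infty$, then a $\rho$-law has at most one solution, and any solution lies in $\cU^\circ$.
\end{lemma}

\begin{proof}
Fix $t_*\le T$. Since $\gamma$ and $\Gamma$ are causal, $F(y)=y-\Gamma\gamma(\cdot,y)$ defines a continuous map of $C([0,t_*];\R^d)$ into itself. We show that it is injective. If $F(y)=F(y')$, then \eqref{law} and \eqref{Gamma} give
\[
\|y-y'\|_t\le Z(t):=c\int_0^t(t-s)^{\nu-1}\rho(\|y-y'\|_s)ds .
\]
The function $Z$ is of class $C^1$. For $\ell>0$, split the integral that gives $Z'(t)$ according to whether $t-s\le\ell$ or not. This yields
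\[
Z'(t)\le c\,\ell^{\nu-1}\rho(Z(t))+(\nu-1)Z(t)/\ell .
\]
Where $Z>0$, the choice $\ell=(Z/\rho(Z))^{1/\nu}$ gives $Z'\le c\,(Z^{\nu-1}\rho(Z))^{1/\nu}$. If $Z(t)>0$ for some $t$, integration from the last zero of $Z$ before $t$ gives
\[
\int_0^{Z(t)}\big(\lambda^{\nu-1}\rho(\lambda)\big)^{-1/\nu}d\lambda\le cT,
\]
which contradicts $\cI(\rho)=\infty$. Hence $y=y'$.

By the Lusin--Souslin theorem, a continuous injection between Polish spaces has a Borel range and a Borel inverse. For any solution $u$, we have $Y^u=F^{-1}(Y^0)$ on $[0,t_*]$. Thus $Y^u$ is uniquely determined and adapted to $\sY^0$, and the same holds for $u=\gamma(\cdot,Y^u)$.
\end{proof}

For the converse we need controls whose effect on the observation disappears when they end.

\begin{lemma}\label{lem:pulse}
There are a unit vector $e\in\R^d$ and constants $c_*,\ell_*>0$ with the following property. For each interval $I\subset[0,T]$ of length $\ell\in(0,\ell_*]$, there is a deterministic control $p$ such that $p$ and $\Gamma p$ vanish outside the interior of $I$, $|p|\le c_*\ell^{-\nu}$, and $\lan e,\Gamma p\ran=1$ at the midpoint of $I$.
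\end{lemma}

\begin{proof}
Choose a unit vector $e$ and $b\in\R^m$ with $\lan e,HA^{\nu-2}Bb\ran=1$. Let $\chi(s)=\det(sI_n-A)$, let $M(s)$ be the adjugate of $sI_n-A$, and write $\partial=d/dt$. For a smooth scalar function $\eta$ with compact support in the interior of $I$, put $p=\partial\chi(\partial)\eta\,b$. Since $(sI_n-A)M(s)=\chi(s)I_n$,
\[
z^p=\partial M(\partial)Bb\,\eta,\qquad \Gamma p=HM(\partial)Bb\,\eta .
\]
For large $s$,
\[
\lan e,HM(s)Bb\ran=\chi(s)\sum_{j\ge0}\lan e,HA^jBb\ran s^{-j-1},
\]
so this polynomial has leading term $s^{n+1-\nu}$. Fix $\eta_0\in C_c^\infty(0,1)$ with $\eta_0^{(n+1-\nu)}(1/2)=1$, and take $\eta(t)=\ell^{n+1-\nu}\eta_0((t-\inf I)/\ell)$. For small $\ell$, we get $|p|\le c\ell^{-\nu}$, and $\lan e,\Gamma p\ran=1+O(\ell)$ at the midpoint. Divide $p$ by this last number.
\end{proof}

We now construct a family of laws. The data are:
\begin{itemize}
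\item a grid $t_0,\dots,t_N$;
\item bounded Lipschitz functions $\phi_i:(\R^d)^{i+1}\times[0,1]^{i+1}\to\R^m$, for $0\le i<N$;
\item Lipschitz functions $f_i:\R\to[0,1]$ of period one, for $0\le i<N$;
\item scales $\lambda_k=2^{-k}\lambda_0$ and lengths $\ell_k\in(0,\ell_*]$, for $k\ge1$, with $\tau:=\sum_{k\ge1}\ell_k<T/N$.
\end{itemize}
Put $\tau_k=\sum_{j\ge k}\ell_j$, and divide $(t_i,t_{i+1}]$ into the intervals
\[
I_{i,k}=(t_i+\tau_{k+1},\,t_i+\tau_k]\quad(k\ge1),\qquad I_{i,0}=(t_i+\tau,\,t_{i+1}].
\]
A larger $k$ means an earlier interval. For $k\ge1$, let $m_{i,k}$ be the midpoint of $I_{i,k}$, and let $p_{i,k}$ be $\lambda_k$ times the control that Lemma \ref{lem:pulse} provides for $I_{i,k}$. For a path $y$, define
\[
\alpha_{i,k}[y]=f_i\big(\lambda_{k+1}^{-1}\lan e,y(m_{i,k+1})\ran\big),\qquad k\ge0,
\]
and, recursively in $i$,
\begin{align*}
w_i[y]&=y(t_i)-\sum_{j<i}\Gamma\big(b_j[y]\one_{I_{j,0}}\big)(t_i),\\
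b_i[y]&=\phi_i\big(w_0[y],\dots,w_i[y];\,\alpha_{0,0}[y],\dots,\alpha_{i,0}[y]\big).
\end{align*}
The \emph{relay law} with these data is
\begin{equation}\label{relay}
\gamma(t,y)=\sum_{i<N}\Big[\sum_{k\ge1}\alpha_{i,k}[y]\,p_{i,k}(t)+b_i[y]\one_{I_{i,0}}(t)\Big].
\end{equation}
The size of each pulse is computed from one sample of the observation, taken during the preceding pulse.

\begin{lemma}\label{lem:relay}
Let $\cI(\rho)<\infty$, fix the grid and the functions $\phi_i,f_i$, and take
\begin{equation}\label{lengths}
\ell_k=\big(\lambda_k/\rho(\lambda_k)\big)^{1/\nu}.
\end{equation}
Then $\tau\to0$ as $\lambda_0\to0$, and \eqref{relay} is a bounded $\rho$-law for small $\lambda_0$. Its solutions are exactly the controls
\begin{equation}\label{form}
u=\sum_{i<N}\Big[\sum_{k\ge1}\alpha_{i,k}\,p_{i,k}+b_i\one_{I_{i,0}}\Big],
\end{equation}
where the random variables $\alpha_{i,k}\in[0,1]$, $k\ge0$, and $b_i$ satisfy
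\begin{align}
\alpha_{i,k-1}&=f_i(\xi_{i,k}+\alpha_{i,k}),\qquad k\ge1,\label{chain}\\
b_i&=\phi_i\big(Y^0(t_0),\dots,Y^0(t_i);\,\alpha_{0,0},\dots,\alpha_{i,0}\big),\label{load}
\end{align}
with
\[
\xi_{i,k}=\lambda_k^{-1}\Big\lan e,\ Y^0(m_{i,k})+\sum_{j<i}\Gamma(b_j\one_{I_{j,0}})(m_{i,k})\Big\ran .
\]
Moreover, for a constant $c$ that does not depend on $\lambda_0\le1$ or on the $f_i$,
\begin{equation}\label{close}
\Big\|u-\sum_{i<N}b_i\one_{(t_i,t_{i+1}]}\Big\|\le c\sqrt\tau .
\end{equation}
\end{lemma}

\begin{proof}
By concavity, $\lambda/\rho(\lambda)$ is nondecreasing. Hence
\[
\tau\log2\le\sum_{k\ge1}\int_{\lambda_k}^{\lambda_{k-1}}\Big(\frac{\lambda}{\rho(\lambda)}\Big)^{1/\nu}\frac{d\lambda}{\lambda}
=\int_0^{\lambda_0}\frac{d\lambda}{(\lambda^{\nu-1}\rho(\lambda))^{1/\nu}},
\]
which tends to zero with $\lambda_0$. By \eqref{lengths}, $|p_{i,k}|\le c_*\rho(\lambda_k)\le c_*\rho(1)$. So $\gamma$ is bounded. This also gives \eqref{close}, since the two controls there differ only on a set of times of measure $N\tau$.

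Concavity and monotonicity give
\begin{equation}\label{concave}
\rho(\lambda)\min\{1,\lambda'/\lambda\}\le\rho(\lambda')\qquad(\lambda>0,\ \lambda'\ge0).
\end{equation}
Therefore, for $t\in I_{i,k}$ with $k\ge1$,
\[
|\gamma(t,y)-\gamma(t,y')|\le c_*\rho(\lambda_k)\min\big\{1,\ 2\operatorname{Lip}(f_i)\|y-y'\|_t/\lambda_k\big\}\le c\rho(\|y-y'\|_t),
\]
with $c$ independent of $k$. By induction on $i$, $b_i[y]$ is a bounded Lipschitz function of finitely many samples of $y$ in $[0,t_i+\tau]$. So \eqref{concave} with $\lambda=1$ gives \eqref{law} on $I_{i,0}$ as well.

The function $\Gamma p_{i,k}$ vanishes outside the interior of $I_{i,k}$. Thus any control of the form \eqref{form} satisfies
\[
\lambda_k^{-1}\lan e,Y^u(m_{i,k})\ran=\xi_{i,k}+\alpha_{i,k},\qquad
Y^u(t_i)=Y^0(t_i)+\sum_{j<i}\Gamma(b_j\one_{I_{j,0}})(t_i).
\]
A solution has this form with $\alpha_{i,k}=\alpha_{i,k}[Y^u]$ and $b_i=b_i[Y^u]$, and the two identities give \eqref{chain} and \eqref{load}. Conversely, assume \eqref{chain} and \eqref{load}. The first identity gives $\alpha_{i,k}[Y^u]=\alpha_{i,k}$. The second gives $w_i[Y^u]=Y^0(t_i)$ and $b_i[Y^u]=b_i$, by induction on $i$. Hence \eqref{loop} holds.
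\end{proof}

The construction also makes sense with no pulses, $\tau=0$ and $\alpha_{i,0}[y]=0$. We call the result a \emph{plain law}. It is bounded and Lipschitz, so by \eqref{concave} it is a $\rho$-law for every modulus $\rho$. Its solution is the step control with coefficients $\phi_i(Y^0(t_0),\dots,Y^0(t_i);0,\dots,0)$. By Lemma \ref{lem:step},
\begin{equation}\label{plain}
\text{the solutions of plain laws form a dense subset of }\cU^\circ .
\end{equation}

In relay laws we shall use the periodic tent functions
\[
f^\kappa(s)=\big(1-2\kappa^{-1}\operatorname{dist}(s,\mathbb Z)\big)^+,\qquad0<\kappa\le1 .
\]
When $f_i=f^\kappa$, the recursion \eqref{chain} can be solved with \emph{any} prescribed final value $\alpha_{i,0}\in[0,1]$. Indeed, for any signs $\varsigma_k=\pm1$, it is solved by
\begin{equation}\label{back}
\alpha_{i,k}=\operatorname{frac}\Big(\varsigma_k\,\frac\kappa2\,(1-\alpha_{i,k-1})-\xi_{i,k}\Big),\qquad k\ge1,
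\end{equation}
where $\operatorname{frac}$ is the fractional part. This formula runs backward in time and produces the anticipating solutions. For small $\kappa$ there is nevertheless only one adapted solution.

\begin{lemma}\label{lem:sync}
In Lemma \ref{lem:relay}, let $f_i=f^\kappa$ for all $i$, with $\kappa\le1/128$. For small $\lambda_0$, the relay law is strongly well-posed, and its strong solution satisfies $\mathbb P(\alpha_{i,0}\ne0)\le2\kappa$ for each $i$.
\end{lemma}

\begin{proof}
Let $\{\sG_t\}$ be any filtration for which $\bW$ is a Brownian motion. Fix $i$, and suppose that $b_0,\dots,b_{i-1}$ are $\sG_{t_i}$-measurable. Fix $k\ge1$, let $s$ be the left endpoint of $I_{i,k}$, and put $t=m_{i,k}$. Then $Y^0(t)$ is the sum of a $\sG_s$-measurable variable and
\[
\int_s^tK(s')dW(s')+\int_s^t\Big(\int_0^{t-s'}He^{t'A}dt'\Big)\sigma(s')d\bW(s') .
\]
The second integrand is $O(\ell_k)$. By (A2), for small $\lambda_0$ the conditional law of $\xi_{i,k}$ given $\sG_s$ is therefore Gaussian, with variance at least $c\ell_k/\lambda_k^2$. Since $\ell_k\ge(\lambda_k/\rho(1))^{1/\nu}$, this variance exceeds one for all $k$ when $\lambda_0$ is small.

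The sum of a unimodal probability density over a translate of $\mathbb Z$ is at most one plus its maximum. Hence the conditional density of $\operatorname{frac}(\xi_{i,k})$ is at most $2$. For $\sG_s$-measurable $\alpha$, it follows that
\begin{equation}\label{rare}
\mathbb P\big(f^\kappa(\xi_{i,k}+\alpha)\ne0\,\big|\,\sG_s\big)\le2\kappa .
\end{equation}
The Lipschitz constant of $f^\kappa$ is $2/\kappa$. So for $\sG_s$-measurable $\alpha,\alpha'\in[0,1]$,
\begin{equation}\label{contract}
\E|f^\kappa(\xi_{i,k}+\alpha)-f^\kappa(\xi_{i,k}+\alpha')|^{1/2}
\le4\kappa\Big(\frac2\kappa\Big)^{1/2}\E|\alpha-\alpha'|^{1/2}\le\frac12\,\E|\alpha-\alpha'|^{1/2}.
\end{equation}

\emph{Uniqueness.} The description \eqref{form}--\eqref{load} was obtained path by path, so it is valid on any probability space. Take two $\{\sG_t\}$-progressive solutions that agree up to time $t_i$. They have the same $\xi_{i,k}$. Their coefficients $\alpha_{i,k}$ and $\alpha'_{i,k}$ are $\sG_{m_{i,k+1}}$-measurable. Iterating \eqref{contract} gives $\E|\alpha_{i,k}-\alpha'_{i,k}|^{1/2}\le2^{k-M}$ for every $M>k$. So the solutions agree up to $t_{i+1}$, and induction on $i$ proves pathwise uniqueness.

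\emph{Existence.} Suppose a $\sY^0$-progressive solution has been built up to $t_i$. Set $\alpha^M_{i,M}=0$, and define $\alpha^M_{i,k}$ for $k<M$ by \eqref{chain}. These variables are $\sY^0_{m_{i,k+1}}$-measurable. By \eqref{contract} with $\sG_t=\sF_t$,
\[
\E|\alpha^{M+1}_{i,k}-\alpha^M_{i,k}|^{1/2}\le2^{k-M}.
\]
They therefore converge almost surely as $M\to\infty$, and the limits satisfy \eqref{chain} by continuity. Defining $b_i$ by \eqref{load} extends the solution to $t_{i+1}$. The last assertion of the lemma is \eqref{rare} with $k=1$.
\end{proof}

\section{The optimal values}\label{sec:values}

\begin{proof}[\bf Proof of Proposition \ref{prop:values}]
By \eqref{theta},
\[
\theta(t)-\E[\theta(t)\,|\,\sF_{(t+\delta)\wedge T}]=-\int_{(t+\delta)\wedge T}^T\Pi(t,s)\sigma(s)d\bW(s).
\]
Insert this into \eqref{min} and compare with the case $\delta=0$. This gives \eqref{Vdelta}, and $\delta=T$ gives $J_*=V_T$. Similarly,
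\[
\theta(t)-\E[\theta(t)\,|\,\sY^0_t]=\Theta(t)\tilde X(t)-\int_t^T\Pi(t,s)\sigma(s)d\bW(s).
\]
The two terms on the right are independent and centered, which gives \eqref{V}. The minimizer over $\cU^\circ$ satisfies $u=\Theta(X^0-\tilde X+z^u)-R^{-1}(B^\top\varphi+r)$, which is the feedback of \cite{SX}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:strong}]
By Lemma \ref{lem:step}, we may assume that $v$ and $v^\circ$ are step controls on the same grid, of the following kind. The coefficients $\zeta_i$ of $v$ are $\sF_{(t_i+\delta)\wedge T}$-measurable and take finitely many values. The coefficients of $v^\circ$ are $\psi_i(Y^0(t_0),\dots,Y^0(t_i))$, with $\psi_i$ bounded and Lipschitz.

Label the values of $\zeta_i$ by distinct numbers in $[1/2,1]$, and let $U_i$ be the label of $\zeta_i$. Choose a Lipschitz function $\chi_i:[0,1]\to\R^m$ with $\chi_i(0)=0$ and $\chi_i(U_i)=\zeta_i$. Consider the relay law with lengths \eqref{lengths}, with $f_i=f^\kappa$ for some $\kappa\le1/128$, and with
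\[
\phi_i(w_0,\dots,w_i;\alpha_0,\dots,\alpha_i)=(1-2\alpha_i)^+\psi_i(w_0,\dots,w_i)+\chi_i(\alpha_i).
\]
Take $\lambda_0$ so small that $\tau\le\delta$ and Lemmas \ref{lem:relay} and \ref{lem:sync} apply. The law is then a bounded, strongly well-posed $\rho$-law.

For its strong solution $u^\circ$, the variable $b_i$ equals the $i$th coefficient of $v^\circ$ outside an event of probability at most $2\kappa$. By \eqref{close}, $\|u^\circ-v^\circ\|\le c(\sqrt\kappa+\sqrt\tau)$, with $c$ independent of $\kappa$ and $\lambda_0$.

For the second solution, put $\alpha_{i,0}=U_i$ and $b_i=\zeta_i$, so that \eqref{load} holds. This determines the $\xi_{i,k}$. Define $\alpha_{i,k}$ by \eqref{back} with all signs positive. By Lemma \ref{lem:relay}, \eqref{form} is a solution $u$ with $\|u-v\|\le c\sqrt\tau$. Since $\tau\le\delta$, the restriction of $u$ to $(t_i,t_{i+1}]$ is $\sF_{(t_i+\delta)\wedge T}$-measurable. Hence $u\in\cU_\delta$. It remains to choose first $\kappa$ and then $\lambda_0$ small.
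\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
In case (i), Lemma \ref{lem:unique} and Proposition \ref{prop:values} give the assertions on solutions and the bound $V(\rho,\delta)\ge V$. The reverse inequality follows from \eqref{plain} and the continuity of $J$. In case (ii), density follows from Theorem \ref{thm:strong}, and the value follows from the continuity of $J$ and Proposition \ref{prop:values}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:white}]
(i) Put $\theta^\sharp(t)=\E[\theta(t)\,|\,\sY^0_T]-\E[\theta(t)\,|\,\sY^0_t]$. For $s\ge t$, \eqref{filter} gives
\[
\tilde X(s)=\Psi(s,t)\tilde X(t)+\int_t^s\Psi(s,s')\big[D(s')dW'(s')-\Delta(s')dW(s')\big].
\]
By \eqref{theta}, $\E[\theta(t)\tilde X(s)^\top]$ is thus the expression in braces in the definition of $\Xi$. The formula for $d\beta$ then shows that $\partial_s\E[\theta(t)\beta(s)^\top]=\Xi(t,s)$ for a.e.\ $s>t$. The pair $(\theta(t),\beta)$ is Gaussian and $\beta$ generates $\sY^0$, so
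\[
\theta^\sharp(t)=\int_t^T\Xi(t,s)d\beta(s),\qquad V_{\rm w}=V_T+\|R^{1/2}\theta^\sharp\|^2 .
\]
Formula \eqref{gap} follows from \eqref{min} with $\sG_t=\sY^0_t$ and orthogonality.

Let $u$ have white innovations. The variable $u(t)-\Theta(t)z^u(t)$ is $\sY^u_t$-measurable, so it is independent of the centered variable $\theta^\sharp(t)$. Therefore
\[
\E\int_0^T\lan R(\theta-u+\Theta z^u),\theta^\sharp\ran dt=\E\int_0^T\lan R\theta,\theta^\sharp\ran dt=\|R^{1/2}\theta^\sharp\|^2 .
\]
The Cauchy--Schwarz inequality and \eqref{square} give $J(u)\ge V_{\rm w}$.

\smallskip
(ii) In the Gaussian space spanned by $\bW$ on $[0,T]$, take the orthogonal complement of the space spanned by $\beta$. Let $\sE$ be the $\sigma$-field that this complement generates. It is independent of $\sY^0_T$. Put $\sG_t=\sY^0_t\vee\sE$. The components of $\theta(t)-\E\theta(t)$ lie in the Gaussian space of $\bW$, so $\theta(t)-\E[\theta(t)\,|\,\sG_t]=\theta^\sharp(t)$. By \eqref{min}, $V_{\rm w}$ is the minimum of $J$ over the $\{\sG_t\}$-progressive controls. It suffices to approximate every such control by solutions with white innovations.

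If $\sE$ is trivial, use \eqref{plain}, since the solution of a plain law satisfies $\sY^u=\sY^0$. Otherwise $\sE$ is generated by a nonempty, at most countable family of independent normal variables. Up to null sets, it is then generated by one variable $U'$ that is uniform on $[0,1]$. By Lemma \ref{lem:step}, we need only approximate a step control with coefficients $\psi_i(Y^0(t_0),\dots,Y^0(t_i),U')$, where each $\psi_i$ is bounded and Lipschitz.

Let $d_1,d_2,\dots$ be the binary digits of $U'$, and fix a large integer $M$. Let $U$ have the digits $d_1,\dots,d_M,d_{M+2},d_{M+4},\dots$, and put $\varsigma_k=2d_{M+2k-1}-1$. Then $U$ is uniform, $|U-U'|\le2^{-M}$, and the $\varsigma_k$ are fair signs. Moreover, $Y^0,U,\varsigma_1,\varsigma_2,\dots$ are independent.

Use the relay law with lengths \eqref{lengths}, with $f_0=f^1$, with $f_i=0$ for $i\ge1$, and with
\[
\phi_i(w_0,\dots,w_i;\alpha_0,\dots,\alpha_i)=\psi_i(w_0,\dots,w_i,\alpha_0).
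\]
Put $\alpha_{0,0}=U$, define $\alpha_{0,k}$ by \eqref{back} with $\kappa=1$, put $\alpha_{i,k}=0$ for $i\ge1$, and define $b_i$ by \eqref{load}. By Lemma \ref{lem:relay}, this gives a solution $u$. It is as close to the given step control as we wish when $M$ is large and $\lambda_0$ is small.

To see that $u$ has white innovations, put
\[
Z_k=(\alpha_{0,k},\varsigma_{k+1},\varsigma_{k+2},\dots).
\]
We claim that each $Z_k$ is independent of $Y^0$ and has the law of $Z_0$. Suppose this holds for $k-1$. Conditionally on $Y^0$, the variable $\varsigma_k(1-\alpha_{0,k-1})/2$ is uniform on $[-1/2,1/2]$ and independent of $\varsigma_{k+1},\varsigma_{k+2},\dots$, while $\xi_{0,k}$ is a constant. So \eqref{back} proves the claim for $k$.

Let $t\in I_{0,k}$ with $k\ge1$. On $[0,t]$, the path $Y^u$ is determined by $Y^0|_{[0,t]}$ and $(\alpha_{0,j})_{j\ge k}$. By \eqref{back}, these coefficients are functions of $Z_k$ and $(\xi_{0,j})_{j>k}$, and the latter variables are $\sY^0_t$-measurable. Thus $Y^u|_{[0,t]}$ is a function of $Y^0|_{[0,t]}$ and $Z_k$. For $t>\tau$, the same holds with $Z_0$. By the claim, the increments of $\beta$ after $t$ are independent of $Y^u|_{[0,t]}$ for every $t>0$. Since $\beta$ is continuous, this independence extends to the augmented filtration $\sY^u$.

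\smallskip
(iii) Let $u$ be such a solution. On an extension of the probability space, take a process $\bW^*$ such that $(\bW^*,Y^0)$ has the law of $(\bW,Y^0)$, and $\bW^*$ is conditionally independent of $\sF_T$ given $Y^0$. Then $Y^0$ is also the uncontrolled observation produced by $\bW^*$. For bounded $\sY^u_t$-measurable $\zeta$,
\[
\E[\zeta\,|\,\bW^*]=\E[\zeta\,|\,\sY^0_T]=\E[\zeta\,|\,\sY^0_t].
\]
The second equality holds because $\sY^0_T$ is generated by $\sY^0_t\subset\sY^u_t$ and the increments of $\beta$ after $t$, which are independent of $\sY^u_t$. The right side is a function of $\bW^*|_{[0,t]}$. Hence the increments of $\bW^*$ after $t$ are independent of the $\sigma$-field generated by $\bW^*|_{[0,t]}$ and $\sY^u_t$.

So $\bW^*$ is a Brownian motion for a filtration to which both $u$ and the strong solution are adapted. Both satisfy \eqref{loop} for the system driven by $\bW^*$. By pathwise uniqueness they coincide, and Proposition \ref{prop:values} gives $J(u)\ge V$.
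\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lip}]
Let $u$ and $\gamma$ satisfy \eqref{error}, and put $\mu=cL^{1/\nu}$ with $c$ a large constant. By \eqref{Gamma}, for each noise path the map $v\mapsto\gamma(\cdot,Y^0+\Gamma v)$ contracts the norm $\operatorname{ess\,sup}_te^{-\mu t}|v(t)|$ by the factor $1/2$. Its fixed point $u^\circ$ is $\sY^0$-progressive, by Picard iteration. By \eqref{error}, $|u-u^\circ|\le2\varepsilon e^{\mu T}$. In particular $u^\circ\in\cU^\circ$, and \eqref{square} gives
\[
\sqrt{J(u)-V_T}\ge\sqrt{J(u^\circ)-V_T}-c\,\varepsilon e^{\mu T}\ge\sqrt{V-V_T}-c\,\varepsilon e^{\mu T}.
\]
If $L/\log^\nu(1/\varepsilon)\to0$, then $\varepsilon e^{\mu T}\to0$, so $\liminf V_\delta(L,\varepsilon)\ge V$. Since $L\to\infty$, \eqref{plain} gives $\limsup V_\delta(L,\varepsilon)\le V$.

For the second limit, note that $V_\delta(L,\varepsilon)\ge V_\delta$ always. Take a step control $v\in\cU_\delta$, with $\zeta_i,U_i,\chi_i$ as in the proof of Theorem \ref{thm:strong}, and fix $0<\tau<\min\{\delta,\ell_*,T/N\}$. We use a relay with only $M=\lceil\log_2(c_*/\varepsilon)\rceil$ pulses in each grid interval. Its data are
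\[
\ell_k=\ell:=\tau/M,\quad\lambda_k=2^{-k}\ell^\nu\quad(1\le k\le M),\qquad f_i=f^1,\qquad\phi_i=\chi_i(\alpha_i).
\]
Then $|p_{i,k}|\le c_*2^{-k}$. Define $\gamma$ by \eqref{relay}, with the inner sum restricted to $1\le k<M$. Its Lipschitz constant is at most $4c_*\ell^{-\nu}$ on the pulse intervals, and at most $4\operatorname{Lip}(\chi_i)\ell^{-\nu}$ on $I_{i,0}$. For fixed $v$ and $\tau$, both bounds are $O(\log^\nu(1/\varepsilon))$, so they are eventually below $L$.

Define $u$ by \eqref{form} with $1\le k\le M$, taking $\alpha_{i,0}=U_i$, $b_i=\zeta_i$, and the other coefficients from \eqref{back} with positive signs. As before, $u\in\cU_\delta$ and $\|u-v\|\le c\sqrt\tau$, with $c$ independent of $M$ and $\tau$. The computation in Lemma \ref{lem:relay} gives
\[
u-\gamma(\cdot,Y^u)=\sum_{i<N}\alpha_{i,M}\,p_{i,M}.
\]
These pulses have disjoint supports and are bounded by $c_*2^{-M}\le\varepsilon$, so \eqref{error} holds. Taking the upper limit in $(L,\varepsilon)$ and then letting $\tau\downarrow0$, we get $\limsup V_\delta(L,\varepsilon)\le J(v)$. The controls $v$ are dense in $\cU_\delta$, which completes the proof.
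\end{proof}

\section{Concluding remarks}\label{sec:end}

Under (A1)--(A3), adaptedness to the noise is automatic for all solutions of $\rho$-laws exactly when $\cI(\rho)=\infty$. When the integral converges, allowing a look-ahead $\delta>0$ changes the value from $V$ to $V_\delta$, the lowest cost of any control with that look-ahead. The anticipating solutions are not controllers that one could build. They show what a definition of admissibility has to exclude, and that causality of the law does not exclude it, even together with pathwise uniqueness.

Our laws use the past of the observation in an essential way, and the proofs do not decide the corresponding question for laws that depend only on the current Kalman--Bucy estimate. Constancy of $A,B,H$ was used to define $\nu$ and to construct the pulses. We have not treated measurable time dependence of these matrices, or the regime of Theorem \ref{thm:lip} in which $L$ is comparable to $\log^\nu(1/\varepsilon)$.

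\end{document}
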